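# A Short Proof of the Main Results on Cayley Splitting for Second-Order Langevin SPDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Bou-Rabee's stability, accuracy and acceptance estimates for the Cayley splitting. On the linear model problem, the whole splitting is one step of the implicit midpoint rule with mass $1-h^2/4$, where $h$ is the time step. Stability is then a one-line energy identity, and the error estimates reduce to comparing contractions of the plane. Several conclusions come out stronger. In particular, the mean rejection probability of non-preconditioned Hamiltonian Monte Carlo is $O(h)$ uniformly in the spatial mesh. One auxiliary limit asserted in the original paper is false, and we correct it.

## 1. Introduction

This paper concerns time integration of the second-order Langevin equation

$$
\partial_t u=p,\qquad \partial_t p=\partial_s^2u-\nabla V(u)-\gamma p+\sqrt{2\gamma}\,\partial_tW \tag{1}
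$$

for $t\ge0$ and $0\le s\le S$, where

- $u$ is the position, which vanishes at $s=0$ and $s=S$, and $p$ is the momentum;
- $V$ is a potential and $\gamma\ge0$ is the friction;
- $\partial_tW$ is space-time white noise.

When $\gamma=0$, this is a Hamiltonian PDE.

The frequencies in (1) are unbounded, and the noise excites all of them. The Cayley splitting of Bou-Rabee [4] therefore treats $\partial_s^2u$ by the implicit midpoint rule, and $\nabla V$ by two explicit half kicks. For $V(u)=u^2/2$, the main results of [4] say that this method is stable, accurate, and suitable for Hamiltonian Monte Carlo (HMC) without the preconditioning used in [1]. The proofs there compute the matrix of the method in each mode. They then use its eigenvalues, a modified Hamiltonian in the manner of [3], formulas for the first, second and fourth moments of the energy error, and Lyapunov's central limit theorem.

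The Hamiltonian scheme goes back to Zhang and Skeel [15]. The shortest earlier stability proof that we know is that of Stern and Grinspun [13, Theorem 2.3]. They rewrite the scheme as a Verlet method with a frequency-dependent mass, and apply the eigenvalue criterion for Verlet to a single oscillator. Later work on ring polymers [7, 8, 9] also argues mode by mode, and [9] keeps the additional step size condition that [4] imposes when $\gamma>0$. For the Verlet analogue, a trace and determinant test shows that friction requires no such condition [5, Lemma 2.2]. We know of no treatment of the accuracy and acceptance estimates other than [4].

We use the change of mass in [13, Proposition 2.1] in the opposite direction. Instead of making the stiff force explicit, we make the soft force implicit. The new mass is then the same number for every mode, and the new method is the midpoint rule, which conserves quadratic energies. Thus stability, with or without friction, needs no diagonalization and no stability criterion. Equivalent masses of this kind are familiar from the energy analysis of Newmark methods [10]. Our contribution is to derive all three groups of results from this one reformulation. For HMC, we also replace the higher moments and the central limit theorem by Pinsker's inequality, which was applied to acceptance rates in [12].

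## 2. Main Results

We write $h$ and $\delta$ for the step sizes $\Delta t$ and $\Delta s$ of [4]. Let $n\ge2$ and $\delta=S/n$, and let $L=\delta^{-2}\operatorname{tridiag}(1,-2,1)$ be the discrete Dirichlet Laplacian on $\mathbb R^{n-1}$. The finite difference version of (1) is

$$
du=p\,dt,\qquad dp=(Lu+F(u)-\gamma p)\,dt+\sqrt{2\gamma/\delta}\,dW, \tag{2}
$$

where $F$ is $-\nabla V$ evaluated on the grid. The Hamiltonian Cayley splitting is the map $(u,p)\mapsto(u',p')$ defined by

$$
\begin{gathered}
p^+=p+\tfrac h2F(u),\\
u'-u=\tfrac h2(p^++p^-),\qquad p^--p^+=\tfrac h2L(u+u'),\\
p'=p^-+\tfrac h2F(u').
\end{gathered} \tag{3}
$$

The middle line is the Cayley transform written out. It is uniquely solvable because $I-h^2L/4$ is positive definite. The Langevin Cayley splitting applies

$$
p\mapsto e^{-\gamma h/2}p+\sqrt{(1-e^{-\gamma h})/\delta}\;\xi \tag{4}
$$

before and after (3), each time with a new standard normal vector $\xi$.

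As in [4], the estimates concern the model problem $F(u)=-u$. We use the following notation.

- $K=I-L$ and $H(u,p)=\frac12|p|^2+\frac12u\cdot Ku$.
- $C$ is the matrix of (3), and $O=\operatorname{diag}(I,e^{-\gamma h/2}I)$.
- $(u^m,p^m)=C^m(u,p)$, and $(u(t),p(t))$ is the exact solution of (2) with $\gamma=0$ and the same initial state.
- $\Delta=H(u^m,p^m)-H(u,p)$ is the energy error, and $\alpha=\min(1,e^{-\delta\Delta})$ is the HMC acceptance probability.
- $\mathrm E$ and $\operatorname{Var}$ refer to initial states with the equilibrium density $f\propto e^{-\delta H}$.
- $\Phi(t)$ is the flow matrix of the drift in (2). For a deterministic initial state, $\Gamma(t)$ and $\Gamma^m$ are the covariances of the exact and numerical Langevin solutions.

The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The letter $c$ denotes constants that depend only on $S$ and $\gamma$.

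The three main results listed in §2 of [4] are contained in the following statement.

**Theorem 2.1.** *Let $0<h<2$ and $\rho=\sqrt{1-h^2/4}$. Let $T>0$, and let $m\ge0$ be an integer with $mh\le T$.*

**1. Stability:** *$C$ preserves the norm $N$ defined by*

$$N(u,p)^2=|p|^2+\rho^2\,u\cdot Ku,$$

*and $\rho^2H\le H\circ C^m\le\rho^{-2}H$. If $\gamma>0$, then $OCO$ is a strict contraction for $N$, and so is asymptotically stable.*

**2. Accuracy:** *The energy error satisfies*

$$
\Delta\le\frac{h^2|p|^2}{2(4-h^2)}\ \text{ for every }(u,p),\qquad 0\le \mathrm E\Delta\le\frac{Sh^4}{8\delta^2(4-h^2)}. \tag{5}
$$

*The Hamiltonian splitting satisfies*

$$
\mathrm E|u^m-u(mh)|\le cTh^2\delta^{-3},\qquad \mathrm E|p^m-p(mh)|\le cTh^2\delta^{-4}. \tag{6}
$$

*The Langevin splitting satisfies*

$$
\|(OCO)^m-\Phi(mh)\|_F\le cTh^2\delta^{-9/2},\qquad \|\Gamma^m-\Gamma(mh)\|_F\le c\rho^{-2}Th^2\delta^{-7/2}. \tag{7}
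$$

**3. Non-Preconditioned HMC:** *On every mesh,*

$$
\mathrm E\alpha\ge1-\frac h4\sqrt{ST/\rho}. \tag{8}
$$

*Moreover, for any gradient force, HMC with one step of (3) is the Crank–Nicolson Metropolis-adjusted Langevin algorithm (MALA) with step size $h^2/2$.*

The theorem compares with [4] as follows.

| Here | Propositions in [4] | Comparison |
|---|---|---|
| Part 1 | 3.14, 3.19 | The extra step size condition in 3.19 is dropped. |
| (5) | 3.17, 3.16(1) | The bounds are the same, once the first is averaged over the initial law. |
| (6) | 3.18 | In position, $\delta^{-3}$ replaces $\delta^{-7/2}$. |
| (7) | 3.20 | $\delta^{-9/2}$ and $\delta^{-7/2}$ replace $\delta^{-5}$ and $\delta^{-4}$, and $cT$ replaces $e^{cT}$. For $\rho^{-2}$, see Remark 3.12. |
| (8) | 3.21 | $\mathrm E\alpha\to1$ whenever $h\to0$, and not only for $h=\delta^{1/4}$. |
| MALA | 3.22, 4.1 | The statement is the same. |

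One assertion of [4] is omitted because it is false. Proposition 3.16(2) there states that $\mathrm E\Delta$ and $\operatorname{Var}\Delta$ tend to zero when $h=\delta^{1/2}\to0$. Proposition 3.8 below shows that the first has a positive limit and the second diverges. The assertion does hold for $\delta\Delta$, which is the quantity that enters HMC.

**Organization of Paper.** In §3 we treat the model problem. In §4 we prove the link with MALA, in a setting that covers diffusion bridges. A brief conclusion follows in §5. No result of [4] is used in the proofs.

## 3. Cayley Splitting as a Midpoint Rule

Throughout this section $F(u)=-u$, and $h,\rho,m,T$ are as in Theorem 2.1.

### 3.1. Preliminaries

**A change of mass.** The first lemma says that $C$ is the midpoint rule for $\rho^2\dot u=p$, $\dot p=-Ku$. It is all that is needed for stability.

**Lemma 3.1.** *If $(u',p')=C(u,p)$, then*

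$$
\rho^2(u'-u)=\tfrac h2(p+p'),\qquad p'-p=-\tfrac h2K(u+u'). \tag{9}
$$

*Proof.* Substitute $p^+=p-\frac h2u$ and $p^-=p'+\frac h2u'$ into the middle line of (3). ∎

**A single mode.** The matrix $K$ has an orthonormal eigenbasis with eigenvalues $\Omega_i^2=1+4\delta^{-2}\sin^2(i\pi/2n)$, for $1\le i<n$. Since $\sin(i\pi/2n)\ge i/n$ and $\delta\le S$,

$$
\max(1,2i/S)\le\Omega_i\le c/\delta. \tag{10}
$$

All of our matrices split into $2\times2$ blocks in this basis. In a mode with frequency $\Omega$, we use the coordinates $y=(\Omega u,p)\in\mathbb R^2$. The energy of the mode is $|y|^2/2$, so at equilibrium the modes are independent with law $\mathcal N(0,I/\delta)$. Put

$$
J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad P=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad D=\begin{bmatrix}\rho&0\\0&1\end{bmatrix}.
$$

The block of $\Phi(t)$ is $\Psi(t)=e^{t(\Omega J-\gamma P)}$. Let $Y=\Psi\Psi^{\mathsf T}$. Differentiating, with the generator placed on either side of $\Psi$, gives

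$$
\dot Y=\Omega(JY-YJ)-\gamma(PY+YP)=-2\gamma\Psi P\Psi^{\mathsf T}. \tag{11}
$$

Hence $0\le Y(t)\le I$, $\|\Psi(t)\|\le1$ and $\|I-Y(t)\|\le2\gamma t$ for $t\ge0$.

After conjugation by $D$, the numerical block is a damped rotation.

**Lemma 3.2.** *The block of $OCO$ is $D^{-1}MD$, where*

$$
M=e^{-\gamma hP/2}\,e^{\theta J}\,e^{-\gamma hP/2},\qquad \theta=2\arctan\frac{h\Omega}{2\rho}.
$$

*Moreover, $\|M\|\le1$ and*

$$
0<\sin\theta\le\min\Big(\rho h\Omega,\ \frac{4\rho}{h\Omega}\Big). \tag{12}
$$

*Proof.* With $x=Dy$ and $\tau=h\Omega/(2\rho)$, equation (9) reads $x'-x=\tau J(x+x')$. Since $J^2=-I$, this means $x'=e^{\theta J}x$. The block of $O$ is the contraction $e^{-\gamma hP/2}$, which commutes with $D$. Finally,

$$\sin\theta=\frac{2\tau}{1+\tau^2}=\frac{\rho h\Omega}{\rho^2+h^2\Omega^2/4},$$

and the last denominator is at least $\max(1,h^2\Omega^2/4)$ because $\Omega\ge1$. ∎

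The next two lemmas are needed only for (6) and (7).

**Lemma 3.3.** *We have $\|M-\Psi(h)\|\le ch^3\Omega^3$ and $\|MM^{\mathsf T}-Y(h)\|\le ch^3\Omega^2$.*

*Proof.* Put $a=h\Omega$, $b=\gamma h$ and $R=MM^{\mathsf T}-Y(h)$. Note that $h\le a$ and $b\le\gamma a$.

If $a\ge1$, then $\|M-\Psi(h)\|\le2\le2a^3$. Also $\|M-e^{\theta J}\|\le b$, so $MM^{\mathsf T}$, like $Y(h)$, is within $2b$ of $I$. Thus $\|R\|\le4b\le4ba^2$.

If $a<1$, regard $(a,b,h)$ as independent variables in $[0,1]\times[0,\gamma]\times[0,1]$. Both $M$ and $\Psi(h)=e^X$, where $X=aJ-bP$, are smooth on this box. The angle $\theta=2\arctan(a/\sqrt{4-h^2})$ equals $a$ up to cubic terms. Multiplying out the three factors of $M$ shows that its quadratic Taylor polynomial at the origin is $I+X+X^2/2$. Hence $\|M-e^X\|\le ca^3$.

It also follows that $R$ has no Taylor terms of degree at most two, so $\|\partial_bR\|\le c(a^2+b^2+h^2)$. When $b=0$, both $M$ and $e^X$ are rotations, so $R=0$. Integrating in $b$ gives $\|R\|\le cba^2$. ∎

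Since the maps are contractions, the local errors simply add.

**Lemma 3.4.** *We have $\|D^{-1}M^mD-\Psi(mh)\|\le cTh^2\Omega^3$.*

*Proof.* Telescoping gives $\|M^m-\Psi(h)^m\|\le m\|M-\Psi(h)\|\le cTh^2\Omega^3$.

For $2\times2$ contractions, $|(AB)_{12}|\le|A_{12}|+|B_{12}|$, and likewise for the $(2,1)$ entry. So the off-diagonal entries of $M^m$ have modulus at most $m\sin\theta\le\rho T\Omega$. Conjugation by $D$ multiplies these entries by $\rho^{\pm1}$ and leaves the diagonal unchanged. Therefore

$$\|D^{-1}M^mD-M^m\|\le(1-\rho)T\Omega\le Th^2\Omega/4. \qquad ∎$$

### 3.2. Stability of Cayley Splitting

Stability is conservation of energy for the midpoint rule.

**Proposition 3.5.** *$C$ preserves $N$, and $\rho^2H\le H\circ C^m\le\rho^{-2}H$.*

*Proof.* By (9) and the symmetry of $K$,

$$
|p'|^2-|p|^2=(p+p')\cdot(p'-p)=-\rho^2(u'-u)\cdot K(u+u')=\rho^2(u\cdot Ku-u'\cdot Ku').
$$

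The bounds on $H$ follow from $2\rho^2H\le N^2\le2H$. ∎

**Remark 3.6.** Suppose that the middle line of (3) is replaced by the exact flow of $\dot u=p$, $\dot p=Lu$. If $-L$ has an eigenvalue $\omega^2$ with $h\omega\in\pi\mathbb Z$, this flow is $\pm I$ in that mode. The step becomes $(u,p)\mapsto\pm(u,p-hu)$, whose powers are unbounded. This is the resonance instability of the exact splitting described in [4].

### 3.3. Mean Energy Errors

Besides (5), we prove a bound that does not involve the mesh. Formula (14) in the proof is also found in [4], and is of the type introduced in [3].

**Proposition 3.7.** *The bounds (5) hold, and*

$$
\mathrm E(\delta\Delta)\le\frac{STh^2}{8\rho}. \tag{13}
$$

*Proof.* Since $2\rho^2H=N^2-\frac{h^2}4|p|^2$ and $N$ is conserved,

$$\Delta=\frac{h^2}{2(4-h^2)}\big(|p|^2-|p^m|^2\big).$$

This gives the first bound in (5). By Lemma 3.2 with $\gamma=0$, the $i$th block of $C^m$ is

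$$
B_i=\begin{bmatrix}\cos m\theta_i&\rho^{-1}\sin m\theta_i\\-\rho\sin m\theta_i&\cos m\theta_i\end{bmatrix}.
$$

Consequently

$$
\mathrm E(\delta\Delta)=\sum_{i=1}^{n-1}e_i,\qquad e_i=\tfrac12\big(\|B_i\|_F^2-2\big)=\frac{h^4}{32\rho^2}\sin^2m\theta_i. \tag{14}
$$

The second bound in (5) follows from $0\le\sin^2\le1$ and $n=S/\delta$.

By (10) and (12), we also have $|\sin m\theta_i|\le m\sin\theta_i\le \ell/i$, where $\ell=2\rho ST/h^2$. Hence

$$\sum_i\sin^2m\theta_i\le\int_0^\infty\min(1,\ell^2/x^2)\,dx=2\ell,$$

and (14) gives (13). ∎

The next proposition corrects [4, Proposition 3.16(2)]. It is not used in the proof of Theorem 2.1.

**Proposition 3.8.** *Let $h=\delta^{1/2}$ and $m=\lfloor T/h\rfloor$. As $\delta\to0$,*

$$
\mathrm E\Delta\to\frac S{32}\int_0^1\sin^2\Big(\frac{2T}{\sin(\pi x/2)}\Big)dx>0,\qquad \operatorname{Var}\Delta\to\infty.
$$

*On the other hand, $\mathrm E(\delta\Delta)$ and $\operatorname{Var}(\delta\Delta)$ are $O(\delta)$.*

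The argument in [4] infers $\cos2m\theta_i\to1$ from $\theta_i\to\pi$. This fails because $m\to\infty$ at the same time.

*Proof.* If $i/n\to x\in(0,1)$, then $\delta\Omega_i\to2\sin(\pi x/2)$ and $h\Omega_i\to\infty$. Therefore

$$
m(\pi-\theta_i)=2m\arctan\frac{2\rho}{h\Omega_i}\sim\frac{4mh}{\delta\Omega_i}\to\frac{2T}{\sin(\pi x/2)}.
$$

By (14), $\mathrm E\Delta=\frac{S}{32\rho^2}\cdot\frac1n\sum_i\sin^2m\theta_i$. Bounded convergence gives the first limit.

The matrix $Q_i=B_i^{\mathsf T}B_i$ has determinant $1$ and trace $2+2e_i$, so $(Q_i-I)^2=2e_iQ_i$ by the Cayley–Hamilton theorem. The variance formula for Gaussian quadratic forms yields

$$\operatorname{Var}(\delta\Delta)=\sum_i\tfrac12\operatorname{tr}\big[(Q_i-I)^2\big]=2\sum_ie_i(1+e_i).$$

Thus $\operatorname{Var}\Delta\ge2\delta^{-1}\mathrm E\Delta\to\infty$. The last claim follows from this formula and (13). ∎

### 3.4. Strong Accuracy for the Hamiltonian PDE

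Strong accuracy follows by summing Lemma 3.4 over the modes.

**Proposition 3.9.** *The bounds (6) hold.*

*Proof.* Take $\gamma=0$ in Lemma 3.4. Since $\mathrm E|y|^2=2/\delta$, the mean square error in mode $i$ is at most $cT^2h^4\Omega_i^6/\delta$ in momentum and $cT^2h^4\Omega_i^4/\delta$ in position. There are fewer than $S/\delta$ modes, and $\Omega_i\le c/\delta$. The total mean square errors are therefore at most $cT^2h^4\delta^{-8}$ and $cT^2h^4\delta^{-6}$. Now apply the Cauchy–Schwarz inequality. ∎

### 3.5. Stability and Weak Accuracy for the Langevin SPDE

The norm that proves stability without friction also proves it with friction.

**Proposition 3.10.** *If $\gamma>0$, then $OCO$ is a strict contraction for $N$.*

*Proof.* The map $C$ preserves $N$. The map $O$ fixes states with zero momentum and strictly decreases $N$ at all other states. So $N(OCOz)=N(z)$ forces $z=(u,0)$ and $Cz=(u',0)$. Then (9) gives $u'=u$ and $K(u+u')=0$, whence $z=0$. Compactness of the unit sphere finishes the proof. ∎

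For the covariance we gain one power of $\Omega$. The reason is that $Y(t)$ is close to a multiple of the identity, and such a matrix is unaffected by an error in the rotation angle.

**Proposition 3.11.** *The bounds (7) hold.*

*Proof.* Fix a mode. By (11), its exact covariance in the coordinates $y$ is

$$\frac{2\gamma}\delta\int_0^t\Psi(s)P\Psi(s)^{\mathsf T}ds=\frac{I-Y(t)}\delta.$$

In the coordinates $x=Dy$, the numerical solution is $M^mx$ plus independent noise. The rotation $e^{\theta J}$ and the step (4) both preserve $\mathcal N(0,I/\delta)$. Hence this noise has covariance $(I-Y_m)/\delta$, where $Y_m=M^m(M^m)^{\mathsf T}$.

Write $Y(t)=\sigma I+Z$, with $0\le\sigma\le1$ and $Z$ symmetric and traceless. Then $JY-YJ=2JZ$, so (11) gives $\|Z\|\le2\gamma/\Omega$. Since $Y(t+h)=\Psi(h)Y(t)\Psi(h)^{\mathsf T}$, Lemma 3.3 yields

$$
\|MY(t)M^{\mathsf T}-Y(t+h)\|\le\|MM^{\mathsf T}-Y(h)\|+2\|Z\|\,\|M-\Psi(h)\|\le ch^3\Omega^2.
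$$

As $\|M\|\le1$, induction gives $\|Y_m-Y(mh)\|\le cTh^2\Omega^2$. In the coordinates $y$, the covariance error multiplied by $\delta$ thus has norm

$$
\begin{aligned}
\big\|D^{-1}(I-Y_m)D^{-1}-(I-Y(mh))\big\|
&\le\rho^{-2}\|Y_m-Y(mh)\|+(\rho^{-2}-1)\|I-Y(mh)\|\\
&\le c\rho^{-2}Th^2\Omega^2.
\end{aligned}
$$

Now return from $y$ to $(u,p)$. Since $\Omega\ge1$, this does not increase the norm of the covariance error, and it multiplies the bound in Lemma 3.4 by at most $\Omega$. By (10), the blocks of the two matrices in (7) have norms at most $cTh^2\delta^{-4}$ and $c\rho^{-2}Th^2\delta^{-3}$. The Frobenius norm of each matrix is at most $\sqrt{2S/\delta}$ times its largest block norm. ∎

**Remark 3.12.** Proposition 3.20 of [4] assumes $\cos^2\theta\,\cosh^2(\gamma h/2)<1$ at $\Omega^2=1+4/\delta^2$, with $\gamma>0$. This says $\sin\theta>\tanh(\gamma h/2)$, so (12) gives $\rho>\frac h4\tanh(\gamma h/2)$. Since also $\rho>\sqrt3/2$ for $h<1$, we get $\rho>\frac14\tanh(\gamma/2)$ in every case. Under that hypothesis, the factor $\rho^{-2}$ in (7) can therefore be absorbed into $c$.

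### 3.6. HMC with Cayley Splitting

An HMC step draws the momentum from its equilibrium law $\mathcal N(0,I/\delta)$, proposes $u^m$, and accepts it with probability $\alpha$. We use Pinsker's inequality [14, Lemma 2.5]: for positive probability densities $f$ and $g$,

$$
1-\int\min(f,g)\le\Big(\frac12\int f\log\frac fg\Big)^{1/2}.
$$

**Proposition 3.13.** *The bound (8) holds.*

*Proof.* Since $C$ preserves a norm, $|\det C|=1$. So $g=f\circ C^m=fe^{-\delta\Delta}$ is a probability density. We have $\int\min(f,g)=\mathrm E\alpha$ and $\int f\log(f/g)=\mathrm E(\delta\Delta)$. Pinsker's inequality and (13) give (8). ∎

## 4. Application to Diffusion Bridges

Now let $L$ be any symmetric negative definite matrix, let $F=-\nabla\mathcal G$ with $\mathcal G\in C^1$, and let $h,\kappa>0$. Put

$$U(u)=\mathcal G(u)-\tfrac12u\cdot Lu,\qquad H(u,p)=U(u)+\tfrac12|p|^2,$$

and take the target density proportional to $e^{-\kappa U}$. The discretized diffusion bridges of [4, §4] have this form with $\kappa=\beta\delta/2$, where $\beta$ is the inverse temperature. The model problem has $\kappa=\delta$. Define

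$$
r(u,u')=u'-u-\tfrac{h^2}4L(u+u')-\tfrac{h^2}2F(u).
$$

Crank–Nicolson MALA [2] with step size $h^2/2$ is the Metropolis–Hastings method whose proposal solves $r(u,u')=h\kappa^{-1/2}\xi$, with $\xi$ standard normal.

The proof below is the usual argument for $L=0$ (see [6, 11]), applied to $r$.

**Proposition 4.1.** *The map (3) is reversible and preserves volume. HMC with one step of (3) and extended density proportional to $e^{-\kappa H}$ has the same transition kernel as this MALA.*

*Proof.* Eliminating $p^\pm$ shows that (3) is equivalent to

$$
hp=r(u,u'),\qquad -hp'=r(u',u). \tag{15}
$$

These equations are unchanged under $(u,p,u',p')\mapsto(u',-p',u,-p)$, which is reversibility. The two kicks in (3) are shears. The middle step is linear and preserves the positive definite form $|p|^2-u\cdot Lu$, by the calculation in Proposition 3.5. So all three preserve volume.

HMC draws $p=\kappa^{-1/2}\xi$, so by (15) the two proposals coincide. The Jacobian of $r$ in $u'$ is constant. Hence the proposal density is $q(u,u')\propto\exp(-\kappa|r(u,u')|^2/2h^2)$, with a normalization independent of $u$. By (15) again,

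$$
\frac{e^{-\kappa U(u')}\,q(u',u)}{e^{-\kappa U(u)}\,q(u,u')}=e^{-\kappa(H(u',p')-H(u,p))}.
$$

Thus the acceptance probabilities coincide too. ∎

This completes the proof of Theorem 2.1.

**Remark 4.2.** The invariance of the Metropolized splitting of [4] follows in the standard way [6]. Let $\iota$ be (3) followed by the flip $p\mapsto-p$. It is a volume-preserving involution, and $\min(e^{-\kappa H},e^{-\kappa H\circ\iota})$ is invariant under it. This is detailed balance for the Metropolis move with proposal $\iota$. The Metropolized splitting is that move followed by another flip, so it preserves $e^{-\kappa H}$. Ornstein–Uhlenbeck steps in $p$ with stationary variance $1/\kappa$ preserve it as well.

## 5. Conclusion

On the model problem, the two explicit kicks of the Cayley splitting amount to including the soft force in the midpoint rule and lowering the mass from $1$ to $1-h^2/4$. The stability condition $h<2$ says that this mass is positive. The resulting conserved norm also handles friction and controls the accumulation of errors.

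The modes with index well beyond $ST/h^2$ rotate by almost $\pi$ in each step, and their total contribution to the mean energy error is summable. This is why the acceptance bound does not depend on the mesh. As in [4], these estimates are proved for the linear problem only, while the results of §4 hold for nonlinear forces.
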